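# Sum-of-Squares lower bounds for Sparse Principal Components Analysis on every input

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse Principal Components Analysis (Sparse PCA) looks for a direction of large variance that uses only $k$ of the $d$ coordinates of a dataset with $m$ samples. Ruling out such a direction is also one half of certifying the restricted isometry property in compressed sensing. About $k\log d$ random samples already have no such direction, but Sum-of-Squares (SoS) algorithms need about $\min(d,k^2)$ random samples to prove it. These lower bounds say nothing about a matrix that was designed to be certified, and designed matrices can in fact do better.

We show that no design closes the gap. For **every** $m\times d$ matrix with normalized columns, sub-exponential time SoS fails to rule out a sparse component of large variance once $m\ll\min(k^{7/6},k^{3/4}d^{1/4})$. In particular, whenever $d\ge k^{1+\Omega(1)}$, no matrix with $k^{1+o(1)}$ rows has a low degree SoS certificate of restricted isometry. The main tool is a deterministic lifting theorem, which turns a second moment matrix with controlled spectrum and small entries into a pseudo-expectation of polynomial degree over sparse vectors.

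## 1 Introduction

Given a data matrix $S\in\mathbb R^{m\times d}$, Sparse PCA asks for a unit vector $u$ with $k$ nonzero entries that maximizes $\|Su\|^2$ [19]. If the columns have squared norm $m$, a typical sparse direction has value $m$. The certification problem is to prove that no sparse direction does much better.

The same problem is central in compressed sensing. A matrix $\Phi$ has the restricted isometry property (RIP) of order $k$ with constant $\delta$ if $(1-\delta)\|u\|^2\le\|\Phi u\|^2\le(1+\delta)\|u\|^2$ for all $k$-sparse $u$ [8]. The upper inequality is a bound on the Sparse PCA objective. Random matrices with $O(k\log d)$ rows satisfy it, but no efficient way to verify this is known.

Potechin and Rajendran [31] showed that the Sum-of-Squares (SoS) hierarchy does not provide one. On Gaussian data, even sub-exponential time SoS needs roughly $\min(d,k^2)$ samples. Their proof uses the input distribution twice. The SoS solution comes from pseudo-calibration against a planted distribution, and its positivity comes from norm bounds for random matrices.

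In compressed sensing, however, the matrix is ours to choose, and a single certified matrix is all that is needed. The choice matters. Kümmerle and Mixon [23] recently constructed explicit restricted isometries with $k=m^{2/3-o(1)}$. We will also see a matrix with $d=k^2$ and $m<k^{3/2}$ on which degree 6 SoS bounds the Sparse PCA objective within a constant factor. So the threshold of [31] is false for general inputs, and one might hope to remove the gap entirely. This leads to our question.

*Is there any data matrix on which Sum-of-Squares certifies Sparse PCA from a nearly optimal number of samples?*

We show that there is none, as soon as the dimension is polynomially larger than the sparsity. The formal statement is Theorem 3.1.

**Theorem 1.1.** *For every $m\times d$ matrix with normalized columns, sub-exponential time SoS fails to rule out a $k$-sparse component of large variance when $m\ll\min(k^{7/6},k^{3/4}d^{1/4})$.*

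We assume nothing about the randomness, coherence or spectrum of the matrix. Our contributions are the following.

1. We show that a polynomial gap between truth and SoS certification in Sparse PCA cannot be avoided by any choice of input. To our knowledge, earlier statements covering all matrices applied only to particular linear and basic semidefinite programs.

2. We obtain a barrier for explicit constructions. A nearly optimal restricted isometry with polynomially more columns than rows cannot be proved correct by a low degree SoS argument, however it is built.

3. We give a method for high degree SoS lower bounds that needs no input distribution. It also has no intersection terms, which are the most laborious part of [5, 31], and so the full proof is short.

## 2 Sum-of-Squares algorithms

We use the Sparse PCA program of [31]:

$$\text{maximize }\ \frac1k\|Sx\|^2\quad\text{subject to}\quad x_i^3=x_i\ \ (i\le d),\qquad \sum_{i=1}^d x_i^2=k .$$

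Its feasible set $\mathcal X$ consists of the vectors in $\{0,\pm1\}^d$ with exactly $k$ nonzero entries.

**Definition 2.1** (Pseudo-expectation)**.** A degree $2D$ pseudo-expectation is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2D$ such that

1. $\tilde{\mathbb E}[1]=1$;
2. $\tilde{\mathbb E}$ vanishes on all multiples of $x_i^3-x_i$ and of $\sum_ix_i^2-k$ that have degree at most $2D$;
3. $\tilde{\mathbb E}[q^2]\ge0$ whenever $\deg q\le D$.

**Definition 2.2** (SoS value)**.** $\mathrm{SoS}_{2D}(S)$ is the supremum of $\frac1k\tilde{\mathbb E}\|Sx\|^2$ over degree $2D$ pseudo-expectations.

This is a semidefinite program of size $d^{O(D)}$, so $D=k^{\Omega(1)}$ corresponds to sub-exponential time. Any distribution on $\mathcal X$ gives a pseudo-expectation, and mixtures of pseudo-expectations are pseudo-expectations. Below, $\log$ is to base 2.

### 2.1 Related algorithmic techniques

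Two simple certificates serve as benchmarks. Bounding the inner products between columns certifies a value of $O(m)$ on suitable matrices with about $k^2$ rows. Bounding the spectral norm does so with about $d$ rows. Both are constant degree SoS proofs, and [31] shows that for Gaussian data they are essentially the best ones.

## 3 Lower bounds for Sparse Principal Components Analysis

### 3.1 Arbitrary data matrices

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $2\le k\le d$, $D\ge1$ and $\lambda\ge1$, and suppose that*

$$m\le\frac{\min\left(k^{7/6},\ k^{3/4}d^{1/4}\right)}{(C\lambda D\log k)^{C}} .$$

*Then every $S\in\mathbb R^{m\times d}$ whose columns have squared norm at least $m$ satisfies $\mathrm{SoS}_{2D}(S)\ge m+m\lambda$.*

The proof is in Appendix F. We make three remarks.

1. A slack of $k^{\varepsilon}$ in the number of samples lets both $D$ and $\lambda$ be $k^{\Omega(\varepsilon)}$.

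2. The true optimum is $(1+o(1))m$ for a random matrix with $m\gg k\log d$. The theorem therefore gives a polynomial gap whenever $k^{1+\Omega(1)}\le d\le\exp(k^{o(1)})$.

3. The theorem also applies to the formulation with a real unit vector $u$ and support indicators $s_i$. Substitute $u=x/\sqrt k$ and $s_i=x_i^2$, which halves the degree.

**Corollary 3.2** (Restricted isometries)**.** *There is an absolute constant $c>0$ such that the following holds for fixed $\varepsilon>0$ and $\delta<1$ and all large $k$. Let $m\le k^{-\varepsilon}\min(k^{7/6},k^{3/4}d^{1/4})$, and let $\Phi\in\mathbb R^{m\times d}$ have the RIP of order $k$ with constant $\delta$. Then some pseudo-expectation of degree at least $k^{c\varepsilon}$ has $\tilde{\mathbb E}\|\Phi x\|^2\ge k^{c\varepsilon}\,\tilde{\mathbb E}\|x\|^2$.*

This is Theorem 3.1 applied to $S=\sqrt{m/(1-\delta)}\,\Phi$.

The exponent $7/6$ cannot be replaced by the exponent $2$ of [31], or by anything above $3/2$.

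**Proposition 3.3.** *For infinitely many $k$, there is a matrix $S$ with $d=k^2$ columns of squared norm $m$ and with $m<k^{3/2}$ rows such that $\mathrm{SoS}_6(S)\le4m$.*

We claim no novelty for this matrix. It comes from the elliptic cone in $\mathbb F_q^4$, and the sign property behind the bound is used by Koh, Lee and Pham [21]. The exponent $2/3$ for explicit RIP is due to [23]. We only record that the upper bound is a low degree SoS proof.

**Prior work on algorithms.** Explicit RIP matrices based on coherence need about $k^2$ rows [11]. Bourgain, Dilworth, Ford, Konyagin and Kutzarova [7] first went below this by a very small power, which was improved in [14] and then substantially in [23]. For random matrices, Ding, Kunisky, Wein and Bandeira [12] give a tradeoff between sparsity and certification time.

**Prior work on hardness.** Certifying the RIP is NP-hard in the worst case [3]. Sparse PCA and RIP certification are hard on average under planted clique type assumptions [6, 32]. SoS lower bounds for random data were proved at degree 2 in [22], at degree 4 in [28] and at polynomial degree in [31]. Each of these results says that some inputs, or most inputs, are hard. None excludes a well designed easy input.

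The closest result about all inputs that we know is by Juditsky and Nemirovski [20]. They show that their linear programming test for sparse recovery, and the semidefinite test of [10], cannot go beyond sparsity $O(\sqrt m)$. Proposition 3.3 shows that higher degree SoS is not confined to this range in Sparse PCA.

### 3.2 A lifting theorem

Theorem 3.1 follows from a general criterion for extending second moments to high degree.

**Theorem 3.4** (Lifting)**.** *Let $2\le k\le d$, $D\ge1$, $\rho=k/d$ and $N=\lceil200D\log d\rceil$. Let $B\in\mathbb R^{d\times d}$ be symmetric with zero diagonal. Suppose that for some $\kappa,\zeta\ge1$,*

1. *(Spectrum) $-I\preceq B\preceq\kappa I$;*
2. *(Rows) $\sum_jB_{ij}^2\le\zeta\rho$ for all $i$;*
3. *(Entries) $|B_{ij}|\le\rho\,\zeta^{-2}(\kappa N)^{-100}$ for all $i,j$.*

*Then there is a degree $2D$ pseudo-expectation with $\tilde{\mathbb E}[x_ix_j]=\dfrac{\rho B_{ij}}{64N^2}$ for all $i\ne j$.*

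It also applies directly to classical explicit matrices.

**Corollary 3.5.** *Let $W$ be symmetric with zero diagonal, off-diagonal entries $\pm1$, and $\|W\|\le3\sqrt d$. For example, $W$ may be the signed adjacency matrix of a Paley graph. If $k\ge N^{34}d^{5/6}$, then some degree $2D$ pseudo-expectation has $\tilde{\mathbb E}[x^TWx]\ge k\sqrt d/(384N^2)$.*

To see this, take $B=W/(3\sqrt d)$, $\kappa=1$ and $\zeta=1/\rho$. So on every such matrix, SoS improves the spectral bound $3k\sqrt d$ by a factor of at most $O(N^2)$.

## 4 Related work

Mohanty, Raghavendra and Xu [29] lift degree 2 solutions on the hypercube to degree 4. Kunisky [25] lifts incoherent solutions to higher degree, reaching $\Omega(\log d/\log\log d)$ in high rank examples. Those theorems nearly preserve the second moments. Ours loses a factor $O(N^2)$, but it reaches polynomial degree and handles sparsity.

Explicit hard instances for SoS include Tseitin formulas [15], 3XOR instances built from high dimensional expanders [13, 17], and Paley graphs at degree 4 [26]. A lower bound for every input, in a different proof system, was proved in [9] for resolution proofs that a graph is Ramsey.

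Several of our tools are borrowed. Shapes, graph matrices and the decomposition along minimum vertex separators come from [1, 5, 31]. Our sum over graphs is a truncation of the classical expansion of the correlation functions of a fluid in terms of its pair correlation [30]. See [24] for conditions under which a pair correlation is realized by an actual point process. Bounding a graph sum by a product of operators is an idea of Mingo and Speicher [4]. Our count of leaves resembles the bounds on zero forcing numbers in [2].

## 5 Conclusion

The failure of SoS near the statistical threshold of Sparse PCA is not a consequence of choosing the data at random. It occurs on every input.

We do not determine the exact threshold. At $d=k^2$, the smallest certifiable number of samples lies between $k^{7/6-o(1)}$ and $k^{3/2}$. For Gaussian inputs the threshold of [31] remains stronger than ours. Theorem 3.1 gives no polynomial gap when $d=k^{1+o(1)}$, and it does not address weaker recovery conditions such as the nullspace property. We also leave open whether Tensor PCA has a similar lower bound on every input.

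## A Overview and proof techniques

**Particles.** We view a sparse sign vector as a collection of particles, each consisting of a coordinate and a sign. At first we let the number of particles vary and allow repetitions. We prescribe the pair correlation using $B$, and define all higher correlations by summing over graphs in which no set of internal vertices is cut off by two vertices. This takes the place of pseudo-calibration.

**Exact factorization.** As in [5, 31], each shape splits into left, middle and right parts. Our class of graphs is closed under this splitting and under gluing. Since particles may coincide, the variables are summed independently, and the factorization is exact apart from truncation.

**Deterministic norm bounds.** We evaluate a middle shape one vertex at a time. Some edges act as matrix multiplication, some cost a row norm, and the others contribute a small entry. Sign symmetry forces internal vertices to have degree at least four. With a suitable order, this guarantees one small entry for every four row norms, which is where the exponent $7/6$ comes from.

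**Choosing $B$.** Given $S$, either actual sparse vectors already have large value, or the large entries of a spectral projection of $S^TS$ can be removed cheaply. What is left satisfies Theorem 3.4.

### A.1 Organization of the appendix

Appendix B defines the candidate solution. Appendix C proves the norm bounds, and Appendix D proves approximate positivity. Appendix E converts particles into vectors of $\mathcal X$ and completes Theorem 3.4. Appendix F proves Theorem 3.1 and Proposition 3.3. Throughout Appendices B to E we assume the hypotheses of Theorem 3.4. Note that $N\ge200$.

## B The candidate solution

### B.1 Particles

Let $r=\lfloor d/k\rfloor$ and fix disjoint sets $I_1,\dots,I_k\subseteq[d]$ of size $r$. The *blocks* are $\Omega_c=I_c\times\{\pm1\}$, and $\Omega$ is their union. Let $\nu$ give mass $1/(2r)$ to each point, so that each block has mass 1. Define the kernel

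$$f\big((i,b),(j,b')\big)=\frac r2\,bb'B_{ij}.$$

As an integral operator on $L^2(\nu)$, $f$ vanishes on functions that are even in the sign. On odd functions it acts as a principal submatrix of $B/2$. Since $r\rho\le1$,

$$-\tfrac12I\preceq f\preceq\kappa I,\qquad \max_p\int f(p,p')^2\,d\nu(p')\le\zeta,\qquad |f|\le\eta:=\zeta^{-2}(\kappa N)^{-100}. \tag{1}$$

### B.2 Shapes

**Definition B.1** (Shapes)**.** A shape $\alpha$ is a finite simple graph on a vertex set $V(\alpha)$, with two distinguished subsets $U_\alpha,V_\alpha$ that may overlap. We write $e(\alpha)$ for its number of edges. Vertices outside $U_\alpha\cup V_\alpha$ are *internal*. The shape is *admissible* if every nonempty set of internal vertices has at least three neighbors outside that set.

It is enough to check admissibility on connected sets. For symmetric functions $F,F'$ of tuples of points of $\Omega$, put

$$\langle F,F'\rangle_\alpha=\int F(p_{U_\alpha})F'(p_{V_\alpha})\prod_{uv\in E(\alpha)}f(p_u,p_v)\ d\nu^{V(\alpha)}(p).$$

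The kernel is odd in each sign, so this vanishes if some internal vertex has odd degree. Hence, in an admissible shape that contributes, all internal vertices have degree at least four.

We sum over shapes with the usual labeled weights:

$$\sum\nolimits^*_\alpha\ =\ \sum_{v\ge0}\frac1{v!}\sum_{\alpha:\,V(\alpha)=[v]} .$$

For shapes *rooted* at a given set $Z$, the inner sum is over shapes with vertex set $Z\sqcup[v]$. Since $\sum_v4^v/v!<55$,

$$\text{the shapes with $e$ edges and at most $n$ vertices have total weight at most } 55\,n^{2e}. \tag{2}$$

The same bound holds for shapes rooted at $Z$ with $U_\alpha=V_\alpha=Z$.

### B.3 The functional

A *configuration* is a finite multiset of points of $\Omega$, written as a tuple $p_{[a]}=(p_1,\dots,p_a)$. A function $h$ on configurations has Möbius coefficients

$$\hat h(p_{[a]})=\sum_{A\subseteq[a]}(-1)^{a-|A|}h(p_A),\qquad\text{so that}\qquad h(p_{[a]})=\sum_{A\subseteq[a]}\hat h(p_A).$$

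We say $h$ has *degree at most $N$* if $\hat h$ vanishes on configurations with more than $N$ points.

**Definition B.2.** For $a\le2N$, let

$$g_a(p_1,\dots,p_a)=\sum\nolimits^*_\alpha\int\prod_{uv\in E(\alpha)}f(p_u,p_v).$$

The sum is over admissible shapes rooted at $Z=\{1,\dots,a\}$ with $U_\alpha=V_\alpha=Z$ and $e(\alpha)\le N^2$. The integral is over the internal variables. Define

$$\mathcal E[h]=\sum_{a=0}^{2N}\frac1{a!}\int\hat h\,g_a\,d\nu^a .$$

An admissible shape with at most two roots has no internal vertices. Therefore

$$g_0=g_1=1,\qquad g_2=1+f,\qquad \mathcal E[1]=1. \tag{3}$$

The Möbius coefficient of $h^2$ at $p_{[a]}$ is $\sum_{U\cup V=[a]}\hat h(p_U)\hat h(p_V)$. So if $h$ has degree at most $N$,

$$\mathcal E[h^2]=\sum\nolimits^*_{\alpha\text{ admissible},\ e(\alpha)\le N^2}\ \langle\hat h,\hat h\rangle_\alpha . \tag{4}$$

## C Norm bounds for graph matrices

**Definition C.1** (Middle shapes)**.** A shape $\tau$ is a *middle shape of order $s$* if $|U_\tau|=|V_\tau|=s$ and it has $s$ vertex-disjoint paths from $U_\tau$ to $V_\tau$. Paths of length zero are allowed. Its *excess* is

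$$\mathrm{ex}(\tau)=e(\tau)-|V(\tau)|+s .$$

Its *graph matrix* $M_\tau:L^2(\nu^{U_\tau})\to L^2(\nu^{V_\tau})$ is the operator whose bilinear form is $\langle\cdot,\cdot\rangle_\tau$, where the functions need not be symmetric. A *free edge* is a connected component consisting of one edge from $U_\tau\setminus V_\tau$ to $V_\tau\setminus U_\tau$.

We state the bounds first and then prove them.

**Lemma C.2** (Middle shape bounds)**.** *Every admissible middle shape satisfies $\|M_\tau\|\le\kappa^{e(\tau)}(\zeta^2\eta)^{\mathrm{ex}(\tau)/3}$.*

**Corollary C.3.** *If an admissible middle shape has no free edge, then $\|M_\tau\|\le N^{-8e(\tau)}$. Moreover, $|g_a|\le2$ for all $a\le2N$.*

In the proofs we write $U,V$ for $U_\tau,V_\tau$. We assume that all internal degrees are at least four, since otherwise $M_\tau=0$.

### C.1 Sweeps

A *sweep* is a linear order on $V(\tau)$ in which each vertex outside $U$ has an earlier neighbor and each vertex outside $V$ has a later neighbor. The *parent* of a vertex outside $U$ is its earliest neighbor, and the edge joining them is a *tree edge*. There are exactly $\mathrm{ex}(\tau)$ non-tree edges. A *leaf* is a vertex outside $V$ with no children.

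**Lemma C.4.** *If $\tau$ has a sweep with $\ell$ leaves, then $\|M_\tau\|\le\kappa^{e(\tau)}\zeta^{\ell}\eta^{\mathrm{ex}(\tau)-\ell}$.*

*Proof.* Start with a function of the variables $p_U$ and process the vertices in order. At vertex $v$, multiply by $f(p_v,p_w)$ for each later neighbor $w$. Then integrate out $p_v$ if $v\notin V$. The composition of these steps is $M_\tau$. When the edge $vw$ is used, the variable $p_w$ is new if $w$ is a child of $v$, and is already present otherwise.

By (1), we have the following bounds on $L^2$ operator norms.

- Multiplying by $f(p_v,p_w)$ with $p_w$ present costs $\eta$.
- Multiplying by $f(p_v,p_w)$ with $p_w$ new costs $\sqrt\zeta$.
- Multiplying with $p_w$ new and then integrating out $p_v$ costs $\kappa$.
- Multiplying with $p_w$ present and then integrating out $p_v$ costs $\sqrt\zeta$, by Cauchy–Schwarz.

Use the third operation once at each non-leaf outside $V$. Use the fourth once at each leaf, which is possible because a leaf has a later neighbor.

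There are $|V(\tau)|-s$ tree edges and $|V(\tau)|-s-\ell$ non-leaves outside $V$. So the second operation occurs $\ell$ times. The first operation accounts for the remaining $\mathrm{ex}(\tau)-\ell$ non-tree edges. Multiplying the costs gives the bound. ∎

### C.2 Proof of the middle shape bounds

A sweep with $\ell\le\frac23\mathrm{ex}(\tau)$ proves Lemma C.2, because $\eta\le1\le\zeta$. We induct on the number of edges. The empty shape is trivial, and an admissible middle shape of order 0 is empty.

Say that $\tau$ *splits* if $V(\tau)=A_1\cup A_2$ with $U\subseteq A_1$, $V\subseteq A_2$ and $|A_1\cap A_2|=s$, and its edges can be partitioned into two nonempty sets, one inside $A_1$ and one inside $A_2$. Each of the $s$ paths then meets $A_1\cap A_2$ exactly once. So the two pieces are middle shapes $\tau_1,\tau_2$, from $U$ to $A_1\cap A_2$ and from $A_1\cap A_2$ to $V$. Their internal vertices are internal in $\tau$ and keep their neighborhoods, so the pieces are admissible. Also $M_\tau=M_{\tau_2}M_{\tau_1}$, and the excesses add. By induction, we may assume that $\tau$ does not split.

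If $U\ne V$, one of the paths has an edge, and we obtain two properties.

- No edge lies inside $U$. Otherwise split off that edge, with $A_1=U$ and $A_2=V(\tau)$.
- Every component $K$ of $\tau-U$ meets $V$. Otherwise split off the edges meeting $K$, with $A_1=U\cup K$ and $A_2=V(\tau)\setminus K$.

Let $R$ be the set of vertices of $U\setminus V$ with degree at most two. It is empty if $U=V$. For $A\subseteq R$, the set $\Gamma(A)$ of neighbors of $A$ is disjoint from $U$, and the paths show that $|\Gamma(A)|\ge|A|$.

**Case 1: some nonempty $A\subseteq R$ has $|\Gamma(A)|=|A|$.** If $R$ has a vertex of degree one, take $A$ to be that vertex. All edges of $\tau$ meet $A$, since otherwise $A_1=U\cup\Gamma(A)$ and $A_2=V(\tau)\setminus A$ give a split. The paths from $A$ then have length one, so $\Gamma(A)\subseteq V$. All other vertices are isolated and lie in $U\cap V$.

Any order that starts with $A$ is a sweep. If $A$ is a vertex of degree one, there are no leaves. Otherwise each leaf has two non-tree edges and no edge joins two leaves, so $\ell\le\frac12\mathrm{ex}(\tau)$.

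**Case 2: $|\Gamma(A)|>|A|$ for all nonempty $A\subseteq R$.** Each vertex of $R$ has degree two. Regard it as an edge between its two neighbors. By the case hypothesis these edges form a forest. So we can order $R$ so that each of its vertices has a neighbor that is not adjacent to any earlier vertex of $R$.

Let $U'=(U\setminus R)\cup\Gamma(R)$. Add to $\tau-R$ a source joined to $U'$, a sink joined to $V$, and an edge from source to sink. We check that this graph is 2-connected.

- Delete a vertex $w$ of $\tau-R$. A component that misses the source and sink would consist of internal vertices whose only possible outside neighbor in $\tau$ is $w$. Admissibility excludes this.
- Delete the sink. Every vertex of $\tau$ is connected to $U$, by admissibility and the paths. So every vertex of $\tau-R$ is connected to $U'$ within $\tau-R$.
- Delete the source. If $U=V$, argue as for the sink. Otherwise, vertices outside $U$ reach $V$ within $\tau-U$, and vertices of $U\setminus R$ reach $V$ along their paths.

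A 2-connected graph with a distinguished edge has an ordering that starts and ends at the endpoints of that edge, in which every other vertex has an earlier and a later neighbor [27]. Take such an ordering from source to sink, remove these two vertices, and put $R$ in front. The result is a sweep of $\tau$ in which every vertex of $R$ has a child.

A leaf is therefore either internal, with degree at least four and one parent, or in $U\setminus(V\cup R)$, with degree at least three and no parent. In both cases it meets at least three non-tree edges. Thus $3\ell\le2\,\mathrm{ex}(\tau)$. ∎

### C.3 Proof of Corollary C.3

Put $y(v)=\deg(v)+1_U(v)+1_V(v)-2$. Then $y\ge0$ and $\sum_vy(v)=2\,\mathrm{ex}(\tau)$. If both endpoints of an edge have $y=0$, that edge is free. If $y(v)\ge1$, then $\deg(v)\le2y(v)$, where for internal vertices we use $\deg(v)\ge4$. So without free edges, $e(\tau)\le4\,\mathrm{ex}(\tau)$. Lemma C.2 gives

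$$\|M_\tau\|\le\big(\kappa(\kappa N)^{-100/12}\big)^{e(\tau)}\le N^{-8e(\tau)}.$$

A shape with $U=V$ is a middle shape without free edges. Its graph matrix is multiplication by the integral in Definition B.2, so this integral is at most $N^{-8e}$ in absolute value at every point. A shape in $g_a$ with $e$ edges has at most $2N+e\le4N^2$ vertices. By (2),

$$|g_a-1|\le55\sum_{e\ge1}(16N^{-4})^e\le1. \qquad ∎$$

## D Positivity

**Proposition D.1.** *If $h$ has degree at most $N$, then $\mathcal E[h^2]\ge-19\cdot2^{-N^2}\|\hat h\|_\infty^2$.*

### D.1 Decomposition into left, middle and right parts

We recall the decomposition of [5, 31] in the form we need. A *separator* of $\alpha$ is a vertex set that meets every path from $U_\alpha$ to $V_\alpha$. For a separator $X$, let $A(X)$ be the set of vertices reachable from $U_\alpha\setminus X$ in $\alpha-X$.

For a set $A$ disjoint from $V_\alpha$, the set $\partial A=(U_\alpha\cup\Gamma(A))\setminus A$ is a separator. Every minimum separator satisfies $X=\partial A(X)$. Since $|\partial A|$ is submodular, its minimizers are closed under intersection. So there is a unique minimum separator $X$ with $A(X)\subseteq A(X')$ for every minimum separator $X'$. This is the *leftmost* one. Define the *rightmost* minimum separator $Y$ and the set $A'(Y)$ in the same way, starting from $V_\alpha$.

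The *left part* $\sigma$ has vertex set $A(X)\cup X$ and the edges that meet $A(X)$, with $U_\sigma=U_\alpha$ and $V_\sigma=X$. The *right part* $\sigma'$ is defined in the same way, with $U_{\sigma'}=V_\alpha$ and $V_{\sigma'}=Y$. The *middle part* is $\tau=\alpha-A(X)-A'(Y)$, with $U_\tau=X$ and $V_\tau=Y$. By Menger's theorem it is a middle shape.

Call $\sigma$ a *left shape* if $V_\sigma$ is its unique minimum separator, no edge lies inside $V_\sigma$, and $A(V_\sigma)=V(\sigma)\setminus V_\sigma$.

**Lemma D.2.** *The map $\alpha\mapsto(\sigma,\tau,\sigma')$ is a bijection from shapes to triples consisting of a middle shape and two left shapes glued to it along $V_\sigma=U_\tau$ and $V_{\sigma'}=V_\tau$. The shape $\alpha$ is admissible if and only if all three parts are.*

*Proof.* A separator $X'$ of the left part is a separator of $\alpha$ with $A(X')\subseteq A(X)$. If $|X'|\le|X|$, this forces $X'=X$. So the left part is a left shape, and likewise for the right part.

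Conversely, glue a triple and put $X=V_\sigma$. Concatenating disjoint paths shows that $X$ is a minimum separator. The leftmost one, $X'$, has $A(X')\subseteq A(X)$. It therefore lies in $\sigma$ and separates $\sigma$, so $X'=X$. The same holds on the right. This proves the bijection.

Internal vertices of the parts are internal in $\alpha$ and have the same neighborhoods. So the parts of an admissible shape are admissible.

Now suppose the parts are admissible, and let $K$ be a connected set of internal vertices of $\alpha$ with at most two outside neighbors. Then $K$ must meet $X\cup Y$. By symmetry, assume it contains $w\in X$. Among $|X|$ disjoint paths from $U_\alpha$ to $V_\alpha$, the one through $w$ starts and ends outside $K$. It enters $K$ from a vertex $a\in A(X)$ and leaves to a different vertex $b$. These are the only outside neighbors of $K$. Hence every path from $U_\alpha$ to $V_\alpha$ through $w$ contains both $a$ and $b$.

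It follows that $X'=(X\setminus\{w\})\cup\{a\}$ is a minimum separator. But $a\in A(X)\setminus A(X')$, contradicting the choice of $X$. ∎

### D.2 The sum over middle shapes

The *core* of a middle shape is what remains after deleting its free edges and isolated vertices. It is again a middle shape. Let $\mathcal M_s$ be the family of admissible middle shapes of order $s$ whose core has at most $N^2$ edges.

**Lemma D.3.** *For $s\le N$ and symmetric $F\in L^2(\nu^s)$, we have $\sum^*_{\tau\in\mathcal M_s}\langle F,F\rangle_\tau\ge0$.*

*Proof.* Fix a core $\tau_0$ of order $j$. Adding $n_0$ isolated vertices and $n_1$ free edges multiplies its weight by $1/(n_0!\,n_1!)$, and tensors its graph matrix with $I^{\otimes n_0}\otimes f^{\otimes n_1}$. Sum over $n_0+n_1=s-j$ and use the symmetry of $F$. The core contributes

$$\frac1{(s-j)!}\big\langle F,\big(M_{\tau_0}\otimes(I+f)^{\otimes(s-j)}\big)F\big\rangle .$$

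The empty core gives $Q=\langle F,(I+f)^{\otimes s}F\rangle/s!\ge0$. Since $I+f\succeq\frac12I$, any other core contributes at most $(2s)^j\|M_{\tau_0}\|\,Q$ in absolute value.

A core with $e\le N^2$ edges has at most $2e$ vertices, so $j\le2e$. By (2) and Corollary C.3, the nonempty cores together contribute at most

$$55\,Q\sum_{e\ge1}\big((2N)^2(2N^2)^2N^{-8}\big)^e=55\,Q\sum_{e\ge1}(16N^{-2})^e\le Q. \qquad ∎$$

### D.3 Truncation error

*Proof of Proposition D.1.* Let $\mathcal S$ be the family of admissible shapes with $|U_\alpha|,|V_\alpha|\le N$ in which the left part, the right part and the core of the middle part each have at most $N^2$ edges. For a set $X$ of size $s$, define the symmetric function

$$F_s(p_X)=\sum\nolimits^*_\sigma\int\hat h(p_{U_\sigma})\prod_{uv\in E(\sigma)}f(p_u,p_v)\ d\nu^{V(\sigma)\setminus X}.$$

Here $\sigma$ ranges over admissible left shapes rooted at $V_\sigma=X$ with at most $N^2$ edges. Only finitely many terms are nonzero.

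Distributing the labels among $A(X)$, $V(\tau)$ and $A'(Y)$ turns the weight of a shape into the product of the weights of its parts. So Lemmas D.2 and D.3 give

$$\sum\nolimits^*_{\alpha\in\mathcal S}\langle\hat h,\hat h\rangle_\alpha=\sum_{s=0}^N\ \sum\nolimits^*_{\tau\in\mathcal M_s}\langle F_s,F_s\rangle_\tau\ \ge\ 0 .$$

This sum differs from (4) by the shapes of $\mathcal S$ with more than $N^2$ edges. Such a shape has $e\le3N^2+N$ edges and at most $2N+e\le4N^2$ vertices. Apply Corollary C.3 to it with both distinguished sets replaced by $U_\alpha\cup V_\alpha$. Since $\nu(\Omega)=k$, we get

$$|\langle\hat h,\hat h\rangle_\alpha|\le k^{2N}N^{-8e}\|\hat h\|_\infty^2 .$$

Finally $k^{2N}\le2^{N^2}$ and $16N^{-4}\le\frac14$. By (2), the difference is at most

$$55\cdot2^{N^2}\sum_{e>N^2}4^{-e}\,\|\hat h\|_\infty^2\le19\cdot2^{-N^2}\|\hat h\|_\infty^2. \qquad ∎$$

## E Proof of the lifting theorem

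### E.1 From particles to sparse vectors

Given a configuration $p$, choose one point from each block independently, as follows. If $p$ has at most $N$ points in the block, choose each of them with probability $1/N$, and with the remaining probability choose a uniform point of the block. If $p$ has more than $N$ points there, choose a uniform point of the block. For each chosen point $(i,b)$ set $x_i=b$, and set all other coordinates to zero.

This gives $x(p,\xi)\in\mathcal X$, where $\xi$ consists of one independent random seed per block. Define

$$\tilde{\mathbb E}_0[q]=\mathbb E_\xi\ \mathcal E\big[p\mapsto q(x(p,\xi))\big].$$

This is a signed combination of evaluations at points of $\mathcal X$, with total weight one. So it satisfies the first two conditions of Definition 2.1 exactly.

Call a function on configurations *$j$-local* if it depends only on the points lying in some $j$ fixed blocks. Equivalently, its Möbius coefficients vanish unless all points lie in those blocks.

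**Lemma E.1.** *Suppose $h$ is $2D$-local, vanishes on configurations with at most $N$ points, and satisfies $|h(p_{[a]})|\le2\cdot9^a$. Then $|\mathcal E[h]|\le4\cdot2^{-N}$.*

*Proof.* The coefficient $\hat h(p_{[a]})$ vanishes for $a\le N$ and is always at most $2\cdot10^a$ in absolute value. It is supported on a set of measure at most $(2D)^a$. Since $|g_a|\le2$ and $N\ge200D$,

$$|\mathcal E[h]|\le4\sum_{a>N}\frac{(20D)^a}{a!}\le4\sum_{a>N}\Big(\frac{60D}a\Big)^a\le4\cdot2^{-N}. \qquad ∎$$

### E.2 Positivity

Let $\mathbb E_{\rm unif}$ denote the expectation when one uniform point is chosen from each block, and write $\|q\|_2^2=\mathbb E_{\rm unif}[q^2]$.

**Lemma E.2.** *$\frac12(\tilde{\mathbb E}_0+\mathbb E_{\rm unif})$ is a degree $2D$ pseudo-expectation.*

*Proof.* Let $\deg q\le D$ and view $q$ as a function on $\Omega_1\times\dots\times\Omega_k$. Its orthogonal decomposition on this product space [18, Chapter 8] is $q=\sum_{|J|\le D}q_J$, where $q_J$ depends only on the blocks in $J$. We have $\|q_J\|_\infty\le(2r)^{D/2}\|q\|_2$, so

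$$L:=\sum_J\|q_J\|_\infty\le(k+1)^D(2r)^{D/2}\|q\|_2\le(3d)^D\|q\|_2 .$$

Fix $\xi$. Put $h_J=q_J(x(\cdot,\xi))$, which is $D$-local. Let $h_J^\flat$ be obtained by discarding its Möbius coefficients on more than $N$ points. Then $h_J^\flat$ depends on the same blocks and agrees with $h_J$ on configurations with at most $N$ points. Also

$$|\hat h_J(p_{[a]})|\le2^a\|q_J\|_\infty,\qquad |h^\flat_J(p_{[a]})|\le3^a\|q_J\|_\infty .$$

Write $h=\sum_Jh_J$ and $h^\flat=\sum_Jh_J^\flat$. Proposition D.1 gives

$$\mathcal E[(h^\flat)^2]\ge-19\cdot2^{-N^2}4^NL^2\ge-2^{-N}L^2 .$$

Applying Lemma E.1 to each function $h_Jh_{J'}-h_J^\flat h_{J'}^\flat$, after scaling, gives $|\mathcal E[h^2-(h^\flat)^2]|\le4\cdot2^{-N}L^2$. Averaging over $\xi$,

$$\tilde{\mathbb E}_0[q^2]\ge-5\cdot2^{-N}(3d)^{2D}\|q\|_2^2\ge-\|q\|_2^2. \qquad ∎$$

### E.3 Second moments

Let $i\ne j$. Unless $i$ and $j$ lie in two different sets $I_c$, the product $x_ix_j$ vanishes identically. Suppose they do lie in different sets.

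Let $z_i(p)$ be the sum of the signs of the points of $p$ with coordinate $i$. On configurations with at most $N$ points, $\mathbb E_\xi[x_ix_j]=z_iz_j/N^2$. The Möbius coefficients of $z_iz_j$ are supported on two-point configurations. By (3),

$$\mathcal E[z_iz_j]=\sum_{b,b'=\pm1}\frac{bb'}{4r^2}\Big(1+\frac r2bb'B_{ij}\Big)=\frac{B_{ij}}{2r}.$$

By Lemma E.1, $\tilde{\mathbb E}_0[x_ix_j]$ is within $4\cdot2^{-N}$ of $B_{ij}/(2rN^2)$. Also $\mathbb E_{\rm unif}[x_ix_j]=0$.

*Proof of Theorem 3.4.* Average the pseudo-expectation of Lemma E.2 over a uniform choice of $I_1,\dots,I_k$. Its off-diagonal second moments are

$$\frac{\pi B_{ij}}{4rN^2}+\epsilon_{ij},\qquad\text{where}\quad \pi=\frac{k(k-1)r^2}{d(d-1)}\ge\frac18,\quad|\epsilon_{ij}|\le2^{1-N}.$$

Since $\sum_{i<j}|\epsilon_{ij}|\le1$, there is an actual distribution on $\mathcal X$ with off-diagonal second moments $-\epsilon_{ij}$. With probability $|\epsilon_{ij}|$, take a support containing $i$ and $j$, with uniform signs conditioned on $x_ix_j=-\mathrm{sign}(\epsilon_{ij})$. With the remaining probability, take any support with independent uniform signs.

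An equal mixture with this distribution has second moments $\pi B_{ij}/(8rN^2)$. The factor $\pi/(8rN^2)$ is at least $\rho/(64N^2)$. A final mixture with $\mathbb E_{\rm unif}$ lowers it to exactly that value. ∎

## F Application: Sparse PCA

### F.1 Proof of Theorem 3.1

If $d>k^2$, keep only $k^2$ columns, which preserves the hypothesis. So we may assume $d\le k^2$, and then $N=O(D\log k)$. Let $G=S^TS/m$. This matrix is positive semidefinite, has rank at most $m$, and has $G_{ii}\ge1$. We need a pseudo-expectation with $\tilde{\mathbb E}[x^TGx]\ge(1+\lambda)k$.

**Parameters.** Set

$$\Lambda=4\lambda,\qquad H=1+\ln m,\qquad \theta=2H(64N^2\lambda+\Lambda),\qquad\kappa=2\theta,$$

$$u=\max(1,m/k),\qquad \zeta=2H\theta^2\Lambda u,\qquad w=\big\lceil\zeta^6(\kappa N)^{200}\big\rceil .$$

We claim that, if $C$ is large enough,

$$w\le\frac k2\qquad\text{and}\qquad 2\theta\Lambda\sqrt w\le\frac d{2Hm}. \tag{5}$$

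These follow from $Qu^6\le k$ and $Qu^3m\le d$, where $Q=(c\lambda D\log k)^c$ for an absolute constant $c$. If $m\ge k$, the two conditions read $Qm^6\le k^7$ and $Qm^4\le k^3d$, and they follow from the hypothesis. If $m<k$, they read $Q\le k$ and $Qm\le d$. These also follow from the hypothesis, since $m\ge1$ and $k\le d$.

**Step 1: removing sparse directions of large variance.** Call a nonzero $z\in\{0,\pm1\}^d$ *heavy* if it has at most $k/2$ nonzero entries and $z^TGz\ge\Lambda\|z\|^2$. Choose heavy vectors with disjoint supports greedily, until they cover at least $k/2$ coordinates or no further choice is possible.

In the first case they cover at most $k$ coordinates. Add standard basis vectors to reach exactly $k$, and sum all these vectors with independent uniform signs. This is a distribution on $\mathcal X$ with $\mathbb E[x^TGx]\ge\Lambda k/2\ge(1+\lambda)k$, and we are done.

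In the second case, let $G_0$ be $G$ with the covered rows and columns set to zero. Then $\operatorname{tr}G_0\ge d/2$, and

$$z^TG_0z\le\Lambda\|z\|^2\quad\text{for all } z\in\{0,\pm1\}^d\text{ with at most $k/2$ nonzero entries}. \tag{6}$$

In particular, every entry of $G_0$ is at most $\Lambda$ in absolute value.

**Step 2: a spectral projection.** Let $\mu_1\ge\dots\ge\mu_m$ be the top eigenvalues of $G_0$. They sum to at least $d/2$, so some $j\le m$ has $j\mu_j\ge d/(2H)$. Put $t=\mu_j$, and let $P$ be the projection onto the top $j$ eigenvectors. It is supported on the uncovered coordinates, and

$$tP\preceq G_0,\qquad t\ge\frac d{2Hm},\qquad\langle G_0,P\rangle\ge\frac d{2H}. \tag{7}$$

Fix a row $i$ and an integer $1\le n\le k/2$. Let $z$ carry the signs of the $n$ entries of that row with the largest absolute values. By Cauchy–Schwarz, (6) and (7), the sum of these absolute values is

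$$e_i^TPz\le\sqrt{P_{ii}\cdot z^TPz}\le\frac{\Lambda\sqrt n}t .$$

Hence the $n$-th largest absolute value in each row is at most $\Lambda/(t\sqrt n)$.

**Step 3: removing large entries.** Let $P'$ consist of the diagonal of $P$ together with its entries of absolute value above $\Lambda/(t\sqrt w)$. Since $w\le k/2$, each row of $P'$ has at most $w$ nonzero entries. Its $\ell_1$ norm is therefore at most

$$\sum_{n\le w}\frac\Lambda{t\sqrt n}\le\frac{2\Lambda\sqrt w}t\le\frac1\theta,$$

by (5) and (7). As $P'$ is symmetric, $\|P'\|\le1/\theta$.

Define $B=\theta(P-P')$, which has zero diagonal. We verify the conditions of Theorem 3.4, using $1/t\le2Hm/d\le2Hu\rho$.

1. $-I\preceq B\preceq(\theta+1)I\preceq\kappa I$.
2. $\sum_lB_{il}^2\le\theta^2P_{ii}\le\theta^2\Lambda/t\le\zeta\rho$.
3. $|B_{il}|\le\theta\Lambda/(t\sqrt w)\le\zeta\rho/\sqrt w\le\rho\,\zeta^{-2}(\kappa N)^{-100}$.

**Step 4: the objective value.** The matrix $B$ is supported on the uncovered coordinates. By (7) and the bound on the rows of $P'$,

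$$\langle G,B\rangle=\langle G_0,B\rangle\ge\frac{\theta d}{2H}-\Lambda d=64N^2\lambda d .$$

The pseudo-expectation of Theorem 3.4 therefore satisfies

$$\tilde{\mathbb E}[x^TGx]=\sum_iG_{ii}\,\tilde{\mathbb E}[x_i^2]+\frac\rho{64N^2}\langle G,B\rangle\ge k+\lambda k. \qquad ∎$$

### F.2 Proof of Proposition 3.3

Let $q$ be an odd prime. An elliptic quadric in the projective space of $\mathbb F_q^4$ has $q^2+1$ points, and every plane contains either $1$ or $q+1$ of them [16]. Let $\mathcal C\subseteq\mathbb F_q^4$ be the set of nonzero vectors representing these points. Put $m=|\mathcal C|=(q-1)(q^2+1)$, $k=q^2$ and $d=q^4$.

For a nontrivial additive character $\psi$ and $y,y'\in\mathbb F_q^4$, define

$$G_{yy'}=\frac1m\sum_{c\in\mathcal C}\psi\big(c\cdot(y-y')\big).$$

This matrix is real and positive semidefinite, with unit diagonal and rank $m$. Choose $S\in\mathbb R^{m\times d}$ with $S^TS=mG$.

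For $y\ne y'$, let $n$ be the number of points of the quadric on the plane orthogonal to $y-y'$. The character sum equals $qn-(q^2+1)\le q-1$. So $G_{yy'}\le1/k$, and hence $|G_{yy'}|\le2/k-G_{yy'}$.

Modulo the constraints, $x_y^2x_{y'}^2\pm x_yx_{y'}=\frac12(x_y^2x_{y'}\pm x_yx_{y'}^2)^2$. Thus every degree 6 pseudo-expectation has $|\tilde{\mathbb E}[x_yx_{y'}]|\le\tilde{\mathbb E}[x_y^2x_{y'}^2]$. Writing $v_y=x_y^2$, we obtain

$$\tilde{\mathbb E}[x^TGx]\le k+\sum_{y\ne y'}\Big(\frac2k-G_{yy'}\Big)\tilde{\mathbb E}[v_yv_{y'}]=k+2(k-1)+k-\tilde{\mathbb E}[v^TGv]\le4k .$$

Therefore $\mathrm{SoS}_6(S)\le4m$. ∎
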